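\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,enumerate,cite}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\N{\mathcal N}
\def\la{\lambda}
\def\ve{\varepsilon}
\def\diag{\mathop{\rm diag}\nolimits}
\def\Re{\mathop{\rm Re}\nolimits}
\newtheorem{thm}{\bf Theorem}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}

\title{Stability and Ergodicity Thresholds for Heterogeneous Belief Systems under Gossip in Networks of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multidimensional opinion model of Parsegov, Proskurnikov, Tempo and Friedkin, a matrix of logical dependencies couples the opinions on different topics. When the model is stable and all agents share one stochastic matrix, pairwise gossip reproduces its outcome on average. We ask when this remains true if every agent has its own logic, with entries of any sign.

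We study gossip with a fixed step $\gamma$ and uniformly bounded logic matrices, on doubly stochastic networks whose largest weight tends to zero. We give sufficient conditions for three regimes: ergodicity, stability with generically divergent time averages, and exponential instability. They involve the sign of $(1-\gamma)^p+\gamma^pr(p)-1$ for $0<p\le2$, where $r(p)$ measures the growth of products of logic matrices along a random walk. Apart from borderline cases, the conditions are exhaustive in two settings. In the first, the logics are drawn independently from an irreducible law with Schur stable mean and the weights are $o(1/\log n)$; the thresholds then do not depend on the network. In the second, an irreducible population of logics is placed arbitrarily on a network with all weights of order $1/n$, and the synchronous model is stable with a margin. For these dense networks we also find the limit of the Lyapunov exponent, whether or not the synchronous model is stable.
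\end{abstract}

\section{Introduction}

People who discuss several related issues are subject to two forces: the influence of other people, and their own view of how the issues depend on each other. Parsegov, Proskurnikov, Tempo and Friedkin \cite{PPTF} combined the two by inserting a matrix of \emph{multi-issues dependence structure} (MiDS), or logic matrix, into the Friedkin-Johnsen (FJ) model \cite{FJ}. Real conversations are not simultaneous, so it matters that the predictions of this model survive asynchronous communication. For a common row-stochastic MiDS matrix, it is shown in \cite{PPTF}, by means of \cite{RFTI}, that the time averages of a gossip process converge to the synchronous equilibrium. The same paper leaves signed matrices outside its gossip theorem and poses stability under heterogeneous MiDS matrices as an open problem.

Convergence times for a common logic were studied in \cite{NOU}. The convergence results for heterogeneous logics in \cite{Science,Ye} concern synchronous updates and assume that no logic matrix expands the maximum norm. Without such an assumption, the stability of gossip is decided by the Lyapunov exponent of a product of signed, non-commuting random matrices. In general this exponent is hard to compute or even approximate \cite{TB}. Its usual substitute in the analysis of gossip is mean-square stability \cite{FZ}, which is only a sufficient condition.

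The closest earlier work comes from statistical physics. Extending the theory of polymers on trees \cite{DS}, Cook and Derrida \cite{CD} predicted a formula with three phases for the Lyapunov exponent of large sparse matrices whose scalar entries and positions are drawn afresh at every step. The free energy of the corresponding tree model was computed rigorously in \cite{DES,MM}, and positive weights on the complete graph were treated in \cite{CMR}. The shape of our formulas, a minimum over exponents $p\le2$ competing with the growth of the mean, is due to these authors. Their results do not apply to a social network. There the weights are matrices, possibly singular; each stays attached to its agent forever; and the graph may have communities or a spatial structure.

The main contribution of this paper is a pair of bounds on the Lyapunov exponent of gossip with a fixed step. They apply to doubly stochastic networks with vanishing weights and to every placement of bounded logic matrices, subject to a mild nondegeneracy condition for the lower bound. No randomness or symmetry of the society is assumed. The lower bound is the essential part, since it has to exclude cancellations over an infinite time horizon in a finite network. The bounds yield exact thresholds for stability and ergodicity in two classes of irreducible societies: independent logics with Schur stable mean on any network with weights $o(1/\log n)$, and arbitrary logics on dense networks where the synchronous model is stable with a margin. In particular, the equivalence between gossip and the synchronous model can fail under heterogeneity. Gossip may diverge exponentially although the synchronous model is stable and every individual logic is nilpotent.

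The paper is organized as follows. Section~\ref{sec.prelim} fixes the notation and Section~\ref{sec.model} describes the model. The results are stated in Section~\ref{sec.main} and illustrated in Section~\ref{sec.ex}. Section~\ref{sec.proof} contains the proofs, and Section~\ref{sec.concl} lists what remains open.

\section{Preliminaries and Notation}\label{sec.prelim}

The number of topics $m$ is fixed, and $|\cdot|$ is the Euclidean norm on $\R^m$ or $\mathbb C^m$. A vector $x\in\R^{nm}$ consists of $n$ \emph{blocks} $x_i\in\R^m$. For $p>0$ we put $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$. The same symbol denotes the induced matrix norm, and $\|\cdot\|=\|\cdot\|_2$. The spectral radius is $\rho(\cdot)$.

A compactly supported probability law $\nu$ on $\R^{m\times m}$ is \emph{irreducible} if its support is not $\{0\}$ and the matrices in its support have no common invariant subspace except $\{0\}$ and $\R^m$. We write $A^{(k)}$ for a product of $k$ independent matrices with law $\nu$, and put
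\begin{equation}\label{eq.rnu}
r_\nu(p)=\lim_{k\to\infty}\big(\E\|A^{(k)}\|^p\big)^{1/k}.
\end{equation}
The number $r_\nu(p)^{1/p}$ is known as the \emph{$p$-radius} \cite{Protasov}.

\section{The Heterogeneous Model and its Gossip Version}\label{sec.model}

Agent $i\in\{1,\ldots,n\}$ has a prejudice $u_i\in\R^m$, a susceptibility $\la_i\in[0,1]$ and a MiDS matrix $C_i$. We call $A_i=\la_iC_i$ its \emph{logic} and put $v_i=(1-\la_i)u_i$. Given an influence matrix $W=(w_{ij})$, the synchronous model is
\begin{equation}\label{eq.sync}
x(k+1)=Mx(k)+v,\qquad M=D(W\otimes I_m),\quad D=\diag(A_1,\ldots,A_n).
\end{equation}
If $\rho(M)<1$, its solutions converge to $x'=(I-M)^{-1}v$.

In the gossip version, an arc $e=(i,j)$ is drawn at each step with probability $w_{ij}/n$, independently of the past. Only agent $i$ changes its opinion:
\begin{equation}\label{eq.gossip}
x_i(k+1)=(1-\gamma)x_i(k)+\gamma\big(A_ix_j(k)+v_i\big).
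\end{equation}
On a $d$-regular graph with equal weights this is the protocol of \cite{PPTF} with individual MiDS matrices. The ergodic theorem of \cite{PPTF} takes $\gamma=1/d$. We keep $\gamma\in(0,1)$ fixed, so that the effect of one conversation does not depend on the number of acquaintances, and we write $a=1-\gamma$. The expectation obeys
$$\E x(k+1)=(1-\gamma/n)\E x(k)+(\gamma/n)(M\E x(k)+v),$$
so $\E x(k)\to x'$ whenever $\rho(M)<1$.

The linear part of \eqref{eq.gossip} is $U_e=I+\Delta_e$, where $\Delta_ex$ has the block $\gamma(A_ix_j-x_i)$ at position $i$ and zeros elsewhere. By \cite{FK}, the \emph{Lyapunov exponent}
$$L_n=\lim_{k\to\infty}\frac nk\log\|U_{e_k}\cdots U_{e_1}\|$$
exists and is almost surely constant.

\begin{definition}\textbf{(Stability and ergodicity)}
The gossip model is \emph{stable} if $L_n<0$ and \emph{unstable} if $L_n>0$. It is \emph{ergodic} if $\rho(M)<1$ and, for all $u$ and $x(0)$, the averages $\bar x(k)=\frac1{k+1}\sum_{l=0}^kx(l)$ converge to $x'$ almost surely.
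\end{definition}

We consider sequences of societies with $n\to\infty$ and omit the index $n$ from $W$, $A_i$ and $M$.

\begin{definition}\textbf{(Diffuse influence)}
The sequence is \emph{diffuse} if each $W$ is doubly stochastic with zero diagonal, $\delta_n=\max_{i,j}w_{ij}\to0$, and $\sup_{n,i}\|A_i\|<\infty$.
\end{definition}

This covers all regular graphs, directed or not, whose degree tends to infinity, however slowly.

A message passed from person to person is transformed by the logic of each listener. Accordingly, let $J_0,J_1,\ldots$ be the Markov chain that moves from $j$ to $i$ with probability $w_{ij}$. Let $\E_j$ refer to $J_0=j$, and put $B_k=A_{J_k}\cdots A_{J_1}$. Define
$$b_k^-(p)=\liminf_{n\to\infty}\min_{j,\,|\xi|=1}\E_j|B_k\xi|^p,\qquad b_k^+(p)=\limsup_{n\to\infty}\max_{j,\,|\xi|=1}\E_j|B_k\xi|^p.$$
By the Markov property, these sequences are respectively super- and submultiplicative in $k$. Hence we can define
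\begin{equation}\label{eq.Phi}
r^\pm(p)=\lim_{k\to\infty}b_k^\pm(p)^{1/k},\qquad \Phi^\pm(p)=(1-\gamma)^p+\gamma^pr^\pm(p)-1.
\end{equation}
For $0\le\theta\le2$ put
$$f(\theta)=\inf\{\Phi^-(p)/p:\ \theta\le p\le2,\ p>0\}.$$

The sequence is \emph{nondegenerate} if there is $c_0>0$ such that, for large $n$,
\begin{equation}\label{eq.nondeg}
\P_j\big(|\gamma A_{J_1}\xi|\ge c_0|\xi|\big)\ge c_0\qquad\text{for all }j,\xi.
\end{equation}
Since the logics are bounded, this is equivalent to $r^-(p)>0$ for one, and then every, $p>0$.

Finally, let $P_t=e^{\gamma(M-I)t}$ and, for $1<p\le2$,
$$\mu_p=\inf_{t>0}\limsup_{n\to\infty}t^{-1}\log\|P_t\|_p.$$
We call \eqref{eq.sync} \emph{uniformly stable} if for each $p\in(1,2]$ there is $k$ with $\limsup_n\|M^k\|_p<1$. Expanding the exponential shows that then $\mu_p<0$.

\section{Stability and Ergodicity}\label{sec.main}

\subsection{Arbitrary networks and logics}

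\begin{thm}\label{thm.bounds}\textbf{(Lyapunov exponent)}
For every diffuse sequence of societies,
$$\limsup_{n\to\infty}L_n\le\begin{cases}\Phi^+(p)/p,&0<p\le1,\\ \max\{\Phi^+(p)/p,\ \mu_p\},&1<p\le2.\end{cases}$$
If the sequence is nondegenerate, then also
$$\liminf_{n\to\infty}L_n\ge\inf_{0<p\le2}\Phi^-(p)/p.$$
\end{thm}

We call the prejudice vector $u$ \emph{exceptional} if the maps \eqref{eq.gossip} with $w_{ij}>0$ have a common fixed point.

\begin{thm}\label{thm.tri}\textbf{(Three regimes)}
For a diffuse sequence of societies, the following statements hold for all large $n$.
\begin{enumerate}[(i)]
\item If \eqref{eq.sync} is uniformly stable and $\Phi^+(p)<0$ for some $p\in[1,2]$, then gossip is stable and ergodic, and $\E\|\bar x(k)-x'\|^p\to0$.
\item If $\Phi^+(p)<0$ for some $p\in(0,1)$, then gossip is stable and has a unique stationary law. If in addition $\Phi^->0$ on $[1,2]$ and $u$ is not exceptional, then this law has infinite first moment and $\bar x(k)$ almost surely has no finite limit.
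\item If $\Phi^->0$ on $(0,2]$, then gossip is unstable. Any two solutions with different initial conditions and the same arcs separate exponentially fast, almost surely.
\end{enumerate}
\end{thm}

\begin{remark}\label{rem.exc}
Let all $\la_i<1$, let $\delta_n<1$, and let some $A_i\ne0$. A common fixed point $x$ determines $u$ linearly, and it satisfies $A_i(x_j-x_{j'})=0$ for two neighbors $j,j'$ of $i$. So the exceptional prejudices form a proper subspace.
\end{remark}

\subsection{Exact thresholds}

The functions $\Phi^-$ and $\Phi^+$ coincide in two broad classes. In the first the geometry of the network is arbitrary. In the second the placement of the logics is arbitrary, so that agents may, for instance, prefer partners who reason as they do.

\begin{thm}\label{thm.iid}\textbf{(Independent logics)}
Let $W$ be deterministic and doubly stochastic, with zero diagonal and $\delta_n\log n\to0$. Let $A_1,\ldots,A_n$ be drawn once and independently from an irreducible law $\nu$ with mean $\bar A$. Almost surely, the sequence is nondegenerate,
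$$\Phi^-(p)=\Phi^+(p)=\Phi(p):=(1-\gamma)^p+\gamma^pr_\nu(p)-1,$$
and $\mu_p\le\gamma(\rho(\bar A)-1)$ for $1<p\le2$. If $\rho(\bar A)<1$, then \eqref{eq.sync} is uniformly stable.
\end{thm}

\begin{thm}\label{thm.dense}\textbf{(Dense networks)}
Let $m\ge2$. Consider a diffuse sequence in which $nw_{ij}$, $i\ne j$, is bounded away from $0$ and $\infty$, and the empirical law of $A_1,\ldots,A_n$ converges weakly to an irreducible law. Assume that the limits
$$r(p)=\lim_{n\to\infty}\lim_{k\to\infty}\big(\max_j\E_j\|B_k\|^p\big)^{1/k},\qquad \mu=\lim_{n\to\infty}\max_{z\in{\rm spec}\,M}\gamma(\Re z-1)$$
exist. Then $\Phi^-=\Phi^+=\Phi$, where $\Phi(p)=(1-\gamma)^p+\gamma^pr(p)-1$, and
\begin{equation}\label{eq.limit}
\lim_{n\to\infty}L_n=\begin{cases}\mu,&\text{if }\Phi(p)/p<\mu\text{ for some }p\in(1,2],\\[1mm] \inf\limits_{0<p\le2}\Phi(p)/p,&\text{otherwise.}\end{cases}
\end{equation}
If $\limsup_n\rho(M)<1$, then \eqref{eq.sync} is uniformly stable.
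\end{thm}

The two limits always exist along a subsequence, since the inner limit is convex and locally bounded in $p$, uniformly in $n$.

\begin{cor}\label{cor.main}\textbf{(Thresholds)}
Consider the setting of Theorem~\ref{thm.iid} with $\rho(\bar A)<1$, or that of Theorem~\ref{thm.dense} with $\limsup_n\rho(M)<1$. Let all $\la_i<1$, and suppose that neither $\inf_{(0,2]}\Phi$ nor $\min_{[1,2]}\Phi$ is zero. Then, for all large $n$,
\begin{align*}
\text{gossip is stable}&\iff\Phi(p)<0\text{ for some }p\in(0,2],\\
\text{gossip is ergodic}&\iff\Phi(p)<0\text{ for some }p\in[1,2].
\end{align*}
\end{cor}
\begin{IEEEproof}
If $\min_{[1,2]}\Phi<0$, apply Theorem~\ref{thm.tri}(i). Otherwise either (ii) or (iii) applies. In case (ii), ergodicity fails by Remark~\ref{rem.exc}. In case (iii), it fails because convergence of $\bar x(k)$ implies $x(k)/k\to0$.
\end{IEEEproof}

For independent logics, a ring in which every agent has $\log^2n$ neighbors therefore has the same thresholds as the complete graph.

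\section{Examples}\label{sec.ex}

If all $A_i=A$ with $\rho(A)<1$, then $\Phi^+(1)=\gamma(\rho(A)-1)<0$. Likewise $\Phi^+(1)<0$ if the $A_i$ are uniform strict contractions in a common norm. The failures of ergodicity in Theorem~\ref{thm.tri} thus require logics that amplify some opinions, as \cite{PPTF} allows in its stability theorem. Below, $m=2$ and $E_{12},E_{21}$ are the off-diagonal matrix units.

\begin{example}\label{ex.one}
Let $\nu$ be uniform on $\pm3E_{12},\pm3E_{21}$. The agents disagree on which topic drives the other, and in which direction. Each logic is nilpotent, so every homogeneous synchronous society is stable. Since $\bar A=0$, the mixed synchronous model is also stable, for large $n$, on the networks of Theorem~\ref{thm.iid}. A product of these logics is nonzero only if $E_{12}$ and $E_{21}$ alternate, whence
$$\Phi(p)=(1-\gamma)^p+\tfrac12(3\gamma)^p-1.$$
For $\gamma=1/4$ we have $\Phi(2)<0$, and gossip is ergodic. For $\gamma=1/2$ we have $\Phi(p)+1\ge\sqrt{2(3/4)^p}>1$ on $(0,2]$, and gossip is unstable. For $\gamma=0.99$ we have $\Phi(1/2)<0<\Phi(1)$. By convexity $\Phi>0$ on $[1,2]$, so gossip is stable again, but its time averages diverge for non-exceptional $u$. In all three cases $\E x(k)\to x'$.
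\end{example}

\begin{example}
Take the same four logics in equal numbers and $\gamma=1/2$. Split the agents into the camps $\pm3E_{12}$ and $\pm3E_{21}$. Each agent spreads the weight $s\in(0,1)$ evenly over the other camp and $1-s$ over the rest of its own. The signs cancel in $M^2$ up to $O(1/n)$, so $\rho(M)\to0$, while $r(p)=3^ps$. For large $n$, gossip is ergodic if $s<s_*$ and unstable if $s>s_*$, where
$$s_*=\max_{0<p\le2}\big[(2/3)^p-(1/3)^p\big]\approx0.352.$$
The maximum is attained at $p\approx1.44$. The tests with $p=1$ and $p=2$ both give only $s<1/3$.
\end{example}

\section{Proofs}\label{sec.proof}

Throughout, $K$ and $c$ are positive constants that may change from line to line. They do not depend on $n$ or on the vectors involved. Dependence on a time horizon $T$ is shown as $K_T$ until $T$ is fixed. How large $n$ must be may depend on $T$.

We pass to continuous time. Each arc $e=(i,j)$ fires at the points of an independent Poisson process of rate $w_e=w_{ij}$. Let $G_{s,t}$ be the ordered product of the matrices $U_e$ fired in $(s,t]$, and let $G_t=G_{0,t}$. The total rate is $n$ and $\sum_ew_e\Delta_e=\gamma(M-I)$. Hence $L_n=\lim_t t^{-1}\log\|G_t\|$ and $\E G_t=P_t$.

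\subsection{General estimates}

\begin{lemma}\label{lem.mom}
For $p>0$ and $s\in\R$ there is $K$ such that $\E\|G_tx\|_p^s\le e^{Kt}\|x\|_p^s$ for all $x\ne0$ and $t\ge0$.
\end{lemma}
\begin{IEEEproof}
Let $V(x)=\|x\|_p^p$. The inverse of $U_e$ replaces $x_i$ with $(x_i-\gamma A_ix_j)/a$, so $c\le V(U_ex)/V(x)\le K$. Also $|V(U_ex)-V(x)|\le K(|x_i|^p+|x_j|^p)$. Double stochasticity gives
\begin{equation}\label{eq.ds}
\textstyle\sum_{i,j}w_{ij}(|x_i|^p+|x_j|^p)=2\|x\|_p^p.
\end{equation}
By the mean value theorem, $\sum_ew_e|V(U_ex)^{s/p}-V(x)^{s/p}|\le KV(x)^{s/p}$. Dynkin's formula and Gronwall's inequality finish the proof.
\end{IEEEproof}

Taking $s=\pm1$ shows that $\log(\|G_Tx\|_p/\|x\|_p)$ has second moment at most $K_T$. H\"older's inequality and the lemma also give
\begin{equation}\label{eq.cross}
\E|\langle G_ty,G_tz\rangle|\le K_T\|y\|_{4/3}\|z\|_4,\qquad t\le T.
\end{equation}

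\begin{lemma}\label{lem.fluct}
For $1\le p\le2$ and any linear map $R:\R^{nm}\to\R^m$,
\begin{equation}\label{eq.fluct}
\E|R(G_T-P_T)x|^p\le K\int_0^T\sum_ew_e\,\E|RG_{T-t}\Delta_eP_tx|^p\,dt,
\end{equation}
where $K$ depends only on $p$ and $m$. For $p=2$, equality holds with $K=1$. Moreover,
\begin{equation}\label{eq.var}
{\rm Var}\,\|G_Tx\|^2\le K_T\|x\|_4^4.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $N_e$ be the Poisson process of the arc $e$. Adding the jumps and the continuous variation of $t\mapsto G_{t,T}P_tx$, we get
$$(G_T-P_T)x=\sum_e\int_0^TG_{t,T}\Delta_eP_tx\,\big(N_e(dt)-w_e\,dt\big).$$
In reversed time the integrand is predictable, so the integral is a martingale. Apply $R$ and the Burkholder-Davis-Gundy inequality, and use $(\sum d_l^2)^{p/2}\le\sum|d_l|^p$ for the jumps $d_l$. This gives \eqref{eq.fluct}. For $p=2$, use the It\^o isometry.

Next let $H_t=\E G_t^\top G_t$. By \eqref{eq.cross} and duality, $\|H_ty\|_4\le K_T\|y\|_4$ for $t\le T$. The conditional expectation of $\|G_Tx\|^2$ at time $t$ is $\langle y,H_{T-t}y\rangle$, where $y=G_tx$. When $e=(i,j)$ fires, it jumps by $2\langle H_{T-t}y,\Delta_ey\rangle+\langle\Delta_ey,H_{T-t}\Delta_ey\rangle$. The square of this jump is at most $K_T(|(H_{T-t}y)_i|^4+|y_i|^4+|y_j|^4)$. By \eqref{eq.ds}, the variance is at most $K_T\int_0^T\E\|G_tx\|_4^4\,dt$, and Lemma~\ref{lem.mom} gives \eqref{eq.var}.
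\end{IEEEproof}

\subsection{The spread of one opinion}

Consider a branching process whose particles have states $(j,\xi)$, consisting of an agent and a vector in $\R^m$. At rate $1$ a particle replaces $\xi$ with $a\xi$. At rate $w_{ij}$ it gives birth to a particle $(i,\gamma A_i\xi)$. The total birth rate of a particle is $1$. Start from one particle in a \emph{unit state} $(j,\xi)$, $|\xi|=1$, and sum over the particles present at time $t$:
$$Z_t^{(p)}=\textstyle\sum_v|\xi_v|^p,\qquad Z_t=Z_t^{(2)}.$$
The proof of Lemma~\ref{lem.mom} gives $\E(Z_t^{(p)})^s\le e^{Kt}$ for each real $s$. Counting the particles by the number of births in their ancestry, we obtain
\begin{equation}\label{eq.first}
\E Z_t^{(p)}=e^{(a^p-1)t}\sum_{k\ge0}\frac{(\gamma^pt)^k}{k!}\,\E_j|B_k\xi|^p.
\end{equation}

\begin{lemma}\label{lem.tree}
\begin{enumerate}[(a)]
\item Let $x$ have at most $q$ nonzero blocks. Gossip can be coupled with independent branching processes started from these blocks so that, with probability at least $1-K_Tq^2\delta_n$, the following holds for all $t\le T$. The particles occupy distinct agents, their vectors are the corresponding blocks of $G_tx$, and the other blocks vanish.
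\item If $F>\Phi^+(p)/p$, then $\E Z_t^{(p)}\le Ke^{pFt}$ for large $n$, all unit states and all $t$.
\item If \eqref{eq.nondeg} holds, $\theta>0$ and $F<f(\theta)$, then $\E Z_t^{(p)}\ge ce^{pFt}$ for large $n$, all unit states, all $t$ and all $p\in[\theta,2]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Suppose that the two processes agree and the particles occupy a set $S$. Their transition rates differ only through arcs with both ends in $S$, and the total discrepancy is at most $3|S|^2\delta_n$. The number of particles at time $T$ has second moment at most $K_Tq^2$.

(b) Choose $\varrho>r^+(p)$ with $a^p+\gamma^p\varrho-1<pF$. Submultiplicativity gives $\E_j|B_l\xi|^p\le K\varrho^l$ for all $l$ and large $n$. Insert this in \eqref{eq.first}.

(c) Given $p\in[\theta,2]$, choose $k$ and $\varrho>0$ with $\varrho^k<b_k^-(p)$ and $a^p+\gamma^p\varrho-1>pF$. For fixed $k$, the functions $p\mapsto\E_j|B_k\xi|^p$ are uniformly Lipschitz on $[\theta,2]$. Both inequalities therefore persist in a neighborhood of $p$, uniformly for large $n$. In this neighborhood, supermultiplicativity and \eqref{eq.nondeg} give $\E_j|B_l\xi|^p\ge c\varrho^l$ for all $l$. Use \eqref{eq.first} and a finite cover of $[\theta,2]$.
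\end{IEEEproof}

If $y$ has a single nonzero block, of norm one, then part (a) and the second moment bounds give
\begin{equation}\label{eq.local}
\E\|G_ty\|_p^p=\E Z_t^{(p)}+o(1)\qquad(n\to\infty),
\end{equation}
uniformly in $y$ and $t\le T$. So the bounds (b) and (c) also hold for $\E\|G_ty\|_p^p$ when $t\le T$ and $n$ is large, with constants independent of $T$.

Put $g_\theta(z)=z^{\theta/2}$ for $0<\theta\le2$ and $g_0(z)=\log z$. These functions are increasing and concave. The next proof uses the change of measure along a marked line \cite{Lyons}, with an exponent that depends on the current state.

\begin{lemma}\label{lem.spine}
Assume \eqref{eq.nondeg}, and let $0\le\theta\le2$ and $F<f(\theta)$. There are arbitrarily large $T$ such that $\E g_\theta(Z_T)\ge g_\theta(e^{2FT})$ for large $n$ and all unit states.
\end{lemma}
\begin{IEEEproof}
Fix $F'\in(F,f(\theta))$.

\emph{The case $\theta>0$.} By Lemma~\ref{lem.tree}(c), we can fix $\tau$ so that, for every initial unit state $\sigma$,
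$$\psi_\sigma(p):=\log\E Z_\tau^{(p)}\ge pF'\tau,\qquad\theta\le p\le2.$$
Let $p_\sigma$ be the smallest minimizer of $\psi_\sigma(p)/p$ on $[\theta,2]$.

Observe the process at multiples of $\tau$ and discard zero vectors. The \emph{children} of a particle are now all its descendants after time $\tau$, itself included. If $v$ is a child of a particle with vector $\xi$ and normalized state $\sigma$, put
$$s_v=\log(|\xi_v|/|\xi|),\qquad h_v=\psi_\sigma(p_\sigma)-p_\sigma s_v.$$
The sum of $e^{-h_v}$ over a family has mean $1$ and second moment at most $K$. Let $S_v,H_v$ be the sums of $s,h$ along the ancestry of $v$. Then $X=\sum_ve^{-H_v}$, summed over generation $\ell$, has mean $1$.

Let $\Q$ be the law of the process with a marked particle $v$ of generation $\ell$, obtained by weighting with $e^{-H_v}$. This weight is a product along the marked line. Hence, under $\Q$, each marked particle produces a family with the original law weighted by $\sum e^{-h_v}$, and passes the mark to $v$ with probability proportional to $e^{-h_v}$. Unmarked particles evolve with the original law.

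Write $S_k,H_k$ for the sums along the first $k$ steps of the marked line. Given the current state $\sigma$, their increments have the means
$$\bar s_\sigma=\psi_\sigma'(p_\sigma),\qquad\bar h_\sigma=\psi_\sigma(p_\sigma)-p_\sigma\psi_\sigma'(p_\sigma).$$
Their second moments are bounded, because $s^2e^{ps}\le K(1+e^{3s})$ for $\theta\le p\le2$.

Let $Z=Z_{\ell\tau}$. The ratio $Z/X$ is the $\Q$-expectation of $e^{2S_\ell+H_\ell}$ given the process without its mark. Also $\E Z^{\theta/2}=\E_\Q[Z^{\theta/2}/X]$. Two applications of Jensen's inequality give
\begin{equation}\label{eq.jensen}
\log\E Z^{\theta/2}\ge\tfrac\theta2\,\E_\Q(2S_\ell+H_\ell)-(1-\tfrac\theta2)\,\E_\Q\log X.
\end{equation}
Given the marked line and its families, the mean of $X$ is at most $\sum_{k<\ell}e^{-H_k}X_k$. Here $X_k$ is the sum of $e^{-h_v}$ over the children of the marked particle of generation $k$, and $\E_\Q X_k\le K$. Let $\sigma_k$ be the normalized state of that particle. By Jensen's and Doob's inequalities,
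$$\E_\Q\log X\le\E_\Q\max_{k<\ell}(-H_k)+\log(K\ell)\le\E_\Q\sum_{k<\ell}\max(-\bar h_{\sigma_k},0)+K\sqrt\ell.$$
Up to the error $K\sqrt\ell$, each step thus contributes to \eqref{eq.jensen} the amount
\begin{equation}\label{eq.step}
\theta\bar s_\sigma+\tfrac\theta2\bar h_\sigma-(1-\tfrac\theta2)\max(-\bar h_\sigma,0).
\end{equation}
The derivative of $\psi_\sigma(p)/p$ at $p_\sigma$ is $-\bar h_\sigma/p_\sigma^2$. So $\bar h_\sigma>0$ forces $p_\sigma=2$, and $\bar h_\sigma<0$ forces $p_\sigma=\theta$. In both cases, and also when $\bar h_\sigma=0$, the amount \eqref{eq.step} equals $\theta\psi_\sigma(p_\sigma)/p_\sigma\ge\theta F'\tau$. Hence $\log\E Z^{\theta/2}\ge\theta F'\tau\ell-K\sqrt\ell$, and every large multiple $T$ of $\tau$ will do.

\emph{The case $\theta=0$.} Let $0<\eta\le1$. Since $f(\eta)\ge f(0)>F'$, the first case gives $\E Z_t^{\eta/2}\ge e^{\eta F't}$ for arbitrarily large $t$. Also $\E Z_t^\eta\le(\E Z_t)^\eta$. By the Paley-Zygmund inequality,
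\begin{equation}\label{eq.pz}
\P\big(Z_t\ge2^{-2/\eta}e^{2F't}\big)\ge\tfrac14e^{-K_1\eta t},
\end{equation}
with $K_1$ independent of $\eta$.

We precede this period with one of length $\ve t$. In it, keep only births whose vector has at least $c_0$ times the norm of the parent's. By \eqref{eq.nondeg}, they can be thinned to rate exactly $c_0$. The number of particles kept is geometric with mean $e^{c_0\ve t}$, and their sum of $|\xi_v|^{-1}$ has mean at most $e^{\ve t/a}$. With probability tending to $1$ as $t\to\infty$, there are thus at least $e^{c_0\ve t/2}$ particles, each of norm at least $e^{-2\ve t/a}$.

Choose $\eta$ with $K_1\eta<c_0\ve/2$ and apply \eqref{eq.pz} to these particles independently. With probability tending to $1$, uniformly in the initial state and in large $n$,
$$\log Z_{(1+\ve)t}\ge2F't-4\ve t/a-(2/\eta)\log2.$$
The initial particle alone shows that $\log Z_{(1+\ve)t}\ge2N\log a$, where $N$ is Poisson with mean $(1+\ve)t$. So the complementary event lowers the expectation by only $o(t)$. Take $\ve$ small and $T=(1+\ve)t$ large.
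\end{IEEEproof}

\subsection{Excluding cancellations}

\begin{lemma}\label{lem.dust}
Assume \eqref{eq.nondeg} and let $F<\Phi^-(2)/2$. For every large $T$ and large $n$, we have $\E\|G_Ty\|^2\ge e^{2FT}\|y\|^2$ for all $y$.
\end{lemma}
\begin{IEEEproof}
Fix $F'\in(F,\Phi^-(2)/2)$ and put $\N(z)=\sum_ew_e\|\Delta_ez\|^2$. The vector $\Delta_eP_ty$ has at most one nonzero block. The equality in \eqref{eq.fluct}, summed over blocks, together with \eqref{eq.local} and Lemma~\ref{lem.tree}(c) gives
\begin{equation}\label{eq.iso}
\E\|G_Ty\|^2\ge\|P_Ty\|^2+c\int_0^Te^{2F'(T-t)}\N(P_ty)\,dt.
\end{equation}

Suppose that $F'\le0$. Jensen's inequality in each row gives $\|\frac d{dt}P_ty\|^2\le\N(P_ty)$. Hence $\|y\|^2\le2\|P_Ty\|^2+2T\int_0^T\N(P_ty)\,dt$, and the right side of \eqref{eq.iso} is at least $cT^{-1}e^{2F'T}\|y\|^2$.

Suppose that $F'>0$. Then $\gamma^2r^-(2)>1-a^2>\gamma^2$, so $b_k^-(2)>4$ for some $k$. Take $J_0$ uniform. Every $J_l$ is then uniform, and $\E|z_{J_{l+1}}-A_{J_{l+1}}z_{J_l}|^2=\N(z)/(\gamma^2n)$. Telescoping gives
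$$2\|z\|\le\big(n\,\E|B_kz_{J_0}|^2\big)^{1/2}\le\|z\|+K\N(z)^{1/2}.$$
So $\N(z)\ge c\|z\|^2$. Since $\|P_ty\|\ge c\|y\|$ for $t\le1$, the right side of \eqref{eq.iso} is at least $ce^{2F'T}\|y\|^2$.
\end{IEEEproof}

The next lemma is the key step. We split an arbitrary vector into a few large blocks, which branch independently, and a remainder whose squared norm is nearly deterministic. Splittings of this kind are used for polymers with positive weights in \cite{BC}. Here approximate orthogonality takes the place of positivity.

\begin{lemma}\label{lem.key}
Assume \eqref{eq.nondeg}, and let $0\le\theta\le2$ and $F<f(\theta)$. There is $T$ such that, for large $n$,
$$\E g_\theta(\|G_Tx\|^2)\ge g_\theta(e^{2FT})\qquad\text{whenever }\|x\|=1.$$
\end{lemma}
\begin{IEEEproof}
Write $g=g_\theta$ and take $F'\in(F,f(\theta))$. Since $f(\theta)\le\Phi^-(2)/2$, we can fix $T$ for which Lemmas~\ref{lem.spine} and~\ref{lem.dust} both hold with $F'$. Put $b=e^{2F'T}$.

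Let $t_1\ge t_2\ge\cdots$ be the norms of the blocks of $x$. Fix an integer $q_0\ge2$ and put $\kappa=1/\log q_0$. Since $\sum t_l^2=1$ and $\sum_{q\le q_0}1/q\ge\log q_0$, some $q\le q_0$ satisfies $qt_{q+1}^2\le\kappa$. Write $x=y+z$, where $y$ consists of the $q$ largest blocks. Then $\|y\|_{4/3}\le q^{1/4}$ and $\|z\|_4^4\le t_{q+1}^2$. By \eqref{eq.cross}, \eqref{eq.var} and Lemma~\ref{lem.dust},
$$\E|\langle G_Ty,G_Tz\rangle|\le K\kappa^{1/4},\qquad{\rm Var}\,\|G_Tz\|^2\le K\kappa,\qquad\E\|G_Tz\|^2\ge b\|z\|^2.$$

Couple $G_Ty$ as in Lemma~\ref{lem.tree}(a). Let $Z_{T,j}$ be the value of $Z_T$ for the process started from $(j,y_j/|y_j|)$, and set
$$V=\|G_Tx\|^2,\qquad H=\sum_{y_j\ne0}|y_j|^2Z_{T,j}+b\|z\|^2.$$
For $0<\eta<1$, the event $V+\eta<H$ has probability at most
$$\ve=K(\kappa^{1/4}/\eta+\kappa/\eta^2+q_0^2\delta_n).$$
Since $H$ is a convex combination of the $Z_{T,j}$ and $b$, concavity gives $\E g(H)\ge g(b)$. We always have $g(H)-g(V+\eta)\le1+H+1/V$, and the right side has a bounded second moment. Finally, $\E g(V+\eta)-\E g(V)\le\eta\,\E g'(V)\le K\eta$ by Lemma~\ref{lem.mom}. Therefore
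$$\E g(V)\ge g(b)-K\eta-K\sqrt\ve.$$
Choose $\eta$ small, then $q_0$ large, then $n$ large.
\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{thm.bounds}--\ref{thm.iid}}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.bounds}]
Let $F$ exceed the asserted upper bound, and take $F'$ strictly between them. For $p\le1$, the function $\|\cdot\|_p^p$ is subadditive. Splitting $x$ into blocks and using \eqref{eq.local}, we get $\E\|G_Tx\|_p^p\le Ke^{pF'T}\|x\|_p^p$. For $1<p\le2$, sum \eqref{eq.fluct} over blocks and use \eqref{eq.local} and \eqref{eq.ds}:
\begin{equation}\label{eq.upper}
\E\|G_Tx\|_p^p\le K\|P_Tx\|_p^p+K\int_0^Te^{pF'(T-t)}\|P_tx\|_p^p\,dt.
\end{equation}
This needs only $F'>\Phi^+(p)/p$. Since also $F'>\mu_p$, we have $\|P_t\|_p\le Ke^{F't}$. In both cases we can fix $T$ so that, for large $n$,
\begin{equation}\label{eq.contr}
\E\|G_Tx\|_p^p\le e^{pFT}\|x\|_p^p\qquad\text{for all }x.
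\end{equation}
Iteration and Markov's inequality give $L_n\le F$.

For the lower bound, take $F<f(0)$ and $T$ from Lemma~\ref{lem.key}. The increments of $\log\|G_{kT}x\|$ have conditional means at least $FT$ and bounded second moments. By the strong law for martingales,
\begin{equation}\label{eq.growth}
\liminf_{t\to\infty}t^{-1}\log\|G_tx\|\ge F\quad\text{almost surely, for each }x\ne0,
\end{equation}
at first along multiples of $T$. Between consecutive multiples only $o(t)$ arcs fire, and each changes the logarithm by a bounded amount. So \eqref{eq.growth} holds as written.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.tri}]
If $\Phi^-(1)>0$, then $r^-(1)>0$, so \eqref{eq.nondeg} holds. It gives $\gamma^pr^-(p)\ge c_0^{1+p}$, hence $\Phi^-(p)/p\to\infty$ as $p\to0$. Moreover, $r^-=\sup_k(b_k^-)^{1/k}$ is lower semicontinuous. Thus $\Phi^->0$ on $[1,2]$ implies $f(\theta)>0$ for some $\theta\in(0,1)$, and $\Phi^->0$ on $(0,2]$ implies $f(0)>0$. Statement (iii) now follows from \eqref{eq.growth}.

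In (i) and (ii), the bound \eqref{eq.contr} holds with some $F<0$, so gossip is stable. Fix a large $n$; in the rest of this proof constants may depend on $n$ and $u$. The sequence $d_k=\E\|U_{e_k}\cdots U_{e_1}\|^p$ is submultiplicative, so $d_k\ge\varrho^k$ with $\varrho=\lim d_k^{1/k}$. Thus $\E\|G_t\|^p\ge e^{nt(\varrho-1)}$, and \eqref{eq.contr} forces $\varrho<1$.

We now use backward iteration \cite{DF}. Extend the arcs to negative times, and let $v_e$ be the constant term of \eqref{eq.gossip}. The series
$$X(k)=\sum_{l\ge0}U_{e_k}\cdots U_{e_{k-l+1}}v_{e_{k-l}}$$
converges almost surely and geometrically in $p$th mean. It is a stationary solution, ergodic under the time shift. Every solution satisfies $x(k)-X(k)\to0$ in both senses, so the stationary law is unique. If $p\ge1$, Birkhoff's theorem gives $\bar x(k)\to\E X(0)$ almost surely and in $L^p$. By stationarity, $\E X(0)=M\E X(0)+v$. This proves (i).

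In the second part of (ii), $X(0)$ is not constant, because $u$ is not exceptional. Take $\theta\in(0,1)$ with $f(\theta)>0$, and suppose that $\E\|X(0)\|^\theta<\infty$. Drive two independent copies of $X(0)$ by the same arcs. The $\theta$th moment of their difference stays bounded by stationarity, but grows exponentially by Lemma~\ref{lem.key}. Hence $\E\|X(0)\|^\theta=\infty$.

Fix $\theta'\in(\theta,1)$. There are then arbitrarily large $h$ with $\P(\|X(0)\|>2h)\ge h^{-\theta'}$. Truncate the series for $X(k)$ after $l=\lceil K\log h\rceil$ terms, with $K$ so large that the error exceeds $1$ with probability at most $h^{-2}$. The truncations at times $l,2l,\ldots\le h$ are independent. Each has norm above $2h-1$ with probability at least $h^{-\theta'}-h^{-2}$. So $\P(\max_{k\le h}\|X(k)\|\ge h)\to1$ along these $h$, and almost surely this event occurs for arbitrarily large $h$. Consequently $x(k)/k\not\to0$, and $\bar x(k)$ has no finite limit.
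\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.iid}]
Let $g$ be continuous on the support of $\nu$. Since $\sum_iw_{ij}^2\le\delta_n=o(1/\log n)$, Hoeffding's inequality and the Borel-Cantelli lemma give
$$\max_j\Big|\sum_iw_{ij}g(A_i)-\int g\,d\nu\Big|\to0.$$
By separability, this holds almost surely for all $g$, uniformly on compact sets of functions. Use the identity $\E_j|B_k\xi|^p=\sum_iw_{ij}\E_i|B_{k-1}A_i\xi|^p$ and induction on $k$. It follows that $\E_j|B_k\xi|^p\to\E|A^{(k)}\xi|^p$, uniformly in $j$ and $|\xi|=1$. By Lemma~\ref{lem.irr} in the Appendix,
$$c\,\E\|A^{(k)}\|^p\le\sum_{l<m}\E|A^{(k+l)}\xi|^p\le K\,\E|A^{(k)}\xi|^p.$$
Hence $r^\pm=r_\nu$. The common kernel of the support of $\nu$ is invariant, hence trivial, which gives nondegeneracy.

Put $\mathbf W=W\otimes I_m$, and let $E_{ll}$ be the diagonal matrix units. Then
$$\mathbf W(D-I_n\otimes\bar A)\mathbf W=\sum_lS_l,\qquad S_l=(WE_{ll}W)\otimes(A_l-\bar A).$$
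The $S_l$ are independent and centered. The norms of $S_l$, $\sum_l\E S_lS_l^\top$ and $\sum_l\E S_l^\top S_l$ are at most $K\delta_n$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} gives $\P(\|\sum_lS_l\|>\ve)\le2nm\,e^{-c\ve^2/\delta_n}$ for $\ve\le1$. So the sum tends to zero in $\|\cdot\|_2$ almost surely. It is bounded in $\|\cdot\|_1$, so by interpolation it tends to zero in $\|\cdot\|_p$ for $1<p\le2$. Induction on $k$ yields
$$\|M^k-D(W^k\otimes\bar A^{k-1})\|_p\to0.$$
Thus $\limsup_n\|M^k\|_p\le K\|\bar A^{k-1}\|$, which implies the remaining claims.
\end{IEEEproof}

\subsection{Dense networks}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.dense}]
\emph{Step 1: the quantities in Theorem~\ref{thm.bounds}.} The law of $J_1,\ldots,J_{l+1}$, $l<m$, dominates a constant times the law of independent uniform indices, outside a set of uniform measure $O(1/n)$. The law of $J_1$ is also at most a constant times the uniform law. Apply Lemma~\ref{lem.irr} to the empirical law of the logics. For fixed $k$, with $m_k=\max_i\E_i\|B_k\|^p$, we get
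$$K\,\E_j|B_k\xi|^p\ge\sum_{l<m}\E_j|B_{k+l}\xi|^p\ge\frac cn\sum_i\E_i\|B_{k-1}A_i\|^p-o(1)\ge c\,m_k-o(1).$$
Here $|\xi|=1$, and $c,K$ do not depend on $k$. Let $r_n=\lim_km_k^{1/k}$. Super- and submultiplicativity give $\min_{j,\xi}\E_j|B_k\xi|^p\le r_n^k\le m_k$. Together these inequalities show that $r^\pm=r$. Nondegeneracy again follows from the triviality of the common kernel.

The trace of $M$ is zero, so $\mu\ge-\gamma$. By Lemma~\ref{lem.res} and Cauchy's integral formula, $\mu_p\le\mu$, and $\limsup_n\rho(M)<1$ implies uniform stability. Theorem~\ref{thm.bounds} now proves the second case of \eqref{eq.limit} and the upper bound in the first.

Fix $p\in(1,2]$ with $\Phi(p)/p<\mu$. It remains to show that $\liminf_nL_n\ge\mu$, and we may pass to subsequences in doing so.

\emph{Step 2: the dominant modes.} We have $\mu>(a^p-1)/p\ge-\gamma$. The eigenvalues $z$ of $M$ satisfy $\sum|z|^2\le K$. Pass to a subsequence along which the $l$th largest value of $\gamma(\Re z-1)$ converges for each $l$. Only finitely many of the limits equal $\mu$. Choose
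$$\Phi(p)/p<F_0<F_1<F_2<F_3<\mu,$$
with $F_0$ above all the other limits and $F_2$ as close to $\mu$ as desired.

Let $\Pi$ be the real spectral projector of $M$ for the eigenvalues with limit $\mu$. By Lemma~\ref{lem.res} and Cauchy's formula, the blocks of $\Pi$ are $O(1/n)$, and
$$\|P_t(I-\Pi)\|_p\le Ke^{F_0t},\qquad\|P_{-t}\Pi\|_1\le Ke^{-F_3t}\qquad(t\ge0).$$
Put $Y(x)=\|\Pi x\|_1$ and $\beta=n^{1/p-1}$. The bound on the blocks and $\Pi^2=\Pi$ give $\|\Pi x\|_p\le K\beta Y(x)$ and $\beta Y(x)\le K\|x\|_p$.

Fix a sufficiently large $T\ge2$ and put $\alpha_1=e^{F_1T}$, $\alpha_2=e^{F_2T}$. Then
\begin{gather}
(\E\|G_Tx\|_p^p)^{1/p}\le\tfrac12\alpha_1\|x\|_p+K\beta Y(x),\label{eq.d1}\\
Y(P_Tx)\ge2\alpha_2Y(x),\qquad\E\,Y(G_Tx-P_Tx)^p\le K\|x\|_p^p.\label{eq.d2}
\end{gather}
Inequality \eqref{eq.d1} follows from \eqref{eq.upper} with $F'=F_0$. For the last inequality, apply \eqref{eq.fluct} to each block row of $\Pi$ and use Lemma~\ref{lem.mom} for $\|\cdot\|_1$. Each block has $L^p$ norm at most $K\|x\|_p/n$, and Minkowski's inequality sums them.

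\emph{Step 3: a visible dominant mode keeps growing.} Let $x^k=G_{kT}x$ and $R_k=\|x^k\|_p/Y(x^k)$. Say that step $k$ \emph{fails} if $Y(x^{k+1})<\alpha_2Y(x^k)$. By \eqref{eq.d2}, this has conditional probability at most $KR_k^p$. Let $d_k$ be the $L^p$ norm of $R_k$ restricted to the event that no earlier step has failed. By \eqref{eq.d1}, $d_{k+1}\le d_k/2+K\beta$. Hence
\begin{equation}\label{eq.persist}
\P(\text{one of the first }k\text{ steps fails})\le K(R_0^p+k\beta^p).
\end{equation}

\emph{Step 4: a single block excites the mode.} Put $\ell=\lceil\log^2n\rceil$. We claim that, for $t\in[0,1]$ and $y$ with one nonzero block,
\begin{equation}\label{eq.seed}
\P\big(Y(G_{t,\ell T}y)\ge c\alpha_2^\ell\|y\|\big)\ge c.
\end{equation}
Let $\varphi^*$ be a left eigenvector of $M$ for a dominant eigenvalue, normalized by $\|\varphi\|^2=n$. This eigenvalue is bounded away from zero, so $|\varphi_j|\le\frac Kn\sum_i|\varphi_i^*A_i|$ for all $j$. Consequently $\max_j|\varphi_j|\le K$ and $\frac1n\sum_i|\varphi_i^*A_i|\ge c$. Also $|\varphi^*x|=|\varphi^*\Pi x|\le KY(x)$.

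Let $y$ correspond to the unit state $(j,\xi)$. As in Step 1, Lemma~\ref{lem.irr} gives $l\in\{1,\ldots,m\}$ with $\E_j|\varphi_{J_l}^*B_l\xi|\ge c$. After multiplying $\varphi$ by a fourth root of unity, $\P_j(\Re\varphi_{J_l}^*B_l\xi\ge c)\ge c$.

Fix an integer $q$. By Jensen's inequality, the following has probability at least $c_q>0$ in the branching process during $(t,T]$. A chain of $l-1$ births occurs; its last particle has $q$ offspring $(i,\zeta)$, each with $\Re\varphi_i^*\zeta\ge c$; and nothing else happens. Lemma~\ref{lem.tree}(a) transfers this event to gossip, where it gives
$$Y(G_{t,T}y)\ge cq-K,\qquad\|G_{t,T}y\|_p\le Kq^{1/p},$$
with $c,K$ independent of $q$. Since $p>1$, we can fix $q$ so large that \eqref{eq.persist}, started at time $T$ with $k=\ell$, is below $1/2$ for large $n$. This proves \eqref{eq.seed}.

\emph{Step 5: every vector excites the mode.} First we show that $\N(z)\ge c\|z\|^2$. With $\bar z=\frac1n\sum_iz_i$,
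$$\frac1n\sum_{i,j}|z_i-A_iz_j|^2=\sum_i|z_i-A_i\bar z|^2+\frac1n\sum_{i,j}|A_i(z_j-\bar z)|^2.$$
The last sum controls $\sum_j|z_j-\bar z|^2$, because the limit law has no common kernel. The two sums together then control $\sum_i|\bar z-A_i\bar z|^2$. This is at least $cn|\bar z|^2$, because an irreducible law with $m\ge2$ has no common nonzero fixed vector. The terms with $i=j$ on the left contribute $O(\|z\|^2/n)$, so the claim follows.

Let $\|x\|_p=1$, and let $\mathcal A$ be the event $Y(x^\ell)\ge n^{-2}\alpha_2^\ell$. We prove that $\P(\mathcal A)\ge c$ by inserting one conversation. Let $\omega$ be the Poisson configuration and $z(t)=G_{t-}x$. Put
$$g(t,e)=\|\Delta_ez(t)\|^2/\N(z(t))\le K.$$
Choose $t$ uniformly in $[0,1]$ and then $e$ with probability $w_eg(t,e)$. Let $\omega^+$ be $\omega$ with the point $(t,e)$ added.

The Mecke formula \cite[Theorem 4.1]{LP} states that the expected sum of a nonnegative function $h(\pi,\omega)$ over the points $\pi$ of $\omega$ equals the integral of $\E h(\pi,\omega\cup\{\pi\})$ against the intensity. So $\P(\omega^+\in\mathcal A)=\E[\Gamma1_{\mathcal A}]$, where $\Gamma$ is the sum of $g$ over the points of $\omega$ in $[0,1]$. Since $g$ is predictable, $\E\Gamma=1$ and ${\rm Var}\,\Gamma\le K$. Hence $\P(\omega^+\in\mathcal A)\le K\P(\mathcal A)^{1/2}$.

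The insertion changes $x^\ell$ by $G_{t,\ell T}\Delta_ez(t)$. By Lemma~\ref{lem.mom}, $\|z(t)\|\ge cn^{-1/2}$ with probability at least $1/2$. Since $\sum_ew_e=n$, the chosen arc has $g(t,e)\ge1/(2n)$ with conditional probability at least $1/2$. When both happen, $\|\Delta_ez(t)\|\ge c/n$. The points after $t$ are independent of these choices. By \eqref{eq.seed}, with probability at least $c$ the change has $Y\ge2n^{-2}\alpha_2^\ell$, and then $\omega$ or $\omega^+$ lies in $\mathcal A$. So $\P(\mathcal A)+K\P(\mathcal A)^{1/2}\ge c$.

\emph{Step 6: renewal.} Let $\chi$ be the first $k$ with $\beta Y(x^k)\ge\alpha_1^k$. For large $n$ we have $\chi\le\ell$ on $\mathcal A$. Induction on \eqref{eq.d1} gives $\E[\|x^k\|_p^p;\,\chi\ge k]\le K\alpha_1^{kp}$, whence $\E[R_\chi^p;\,\chi\le\ell]\le K\ell\beta^p$. By \eqref{eq.persist}, the event $\mathcal B$ that $\chi\le\ell$ and one of the next $\ell^2$ steps fails has probability at most $K\ell^2\beta^p$.

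Let $\vartheta=\chi+\ell^2$ if $\chi\le\ell$, and $\vartheta=\ell$ otherwise. This is a bounded stopping time with $\E\vartheta\ge c\ell^2$. Put $\Xi=\log\|x^\vartheta\|_p-F_2T\vartheta$. On $\{\chi\le\ell\}\setminus\mathcal B$ we have
$$\|x^\vartheta\|_p\ge c\beta Y(x^\vartheta)\ge c\alpha_1^\chi\alpha_2^{\ell^2},$$
so $\Xi\ge-K\ell$. The increments of $\log\|x^k\|_p$ have bounded second moments. Hence $\E[|\Xi|;\,\chi>\ell]\le K\ell$ and $\E[|\Xi|;\,\mathcal B]\le K\ell^2\P(\mathcal B)^{1/2}=o(1)$. Therefore
$$\E\log\|x^\vartheta\|_p\ge(F_2-K/\ell)\,T\,\E\vartheta\qquad\text{whenever }\|x\|_p=1.$$
Restart at time $\vartheta$ and repeat. The strong law for martingales gives $L_n\ge F_2-K/\ell$. Let $n\to\infty$ and then $F_2\to\mu$.
\end{IEEEproof}

\section{Conclusion}\label{sec.concl}

When agents reason differently, stability of the synchronous model no longer guarantees that pairwise conversations reproduce its outcome. In the two classes of large societies covered by Corollary~\ref{cor.main}, the missing condition is that $(1-\gamma)^p+\gamma^pr(p)<1$ for some $p\in[1,2]$. Allowing any $p\in(0,2]$ gives the condition for stability alone.

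Our results do not cover the borderline cases, networks of bounded degree, or influence matrices that are not doubly stochastic. Outside the dense class, we only bound the Lyapunov exponent when the mean dynamics grow faster than the fluctuations. The proofs also give no practical estimate of how large the degree must be.

\appendix[Two facts about matrices]

The first fact is a form of the quasi-multiplicativity of irreducible families \cite{Feng}.

\begin{lemma}\label{lem.irr}
Let $\nu$ be irreducible and $p>0$. There is $c>0$ such that
$$\sum_{l=0}^{m-1}\E|XA^{(l)}\xi|^p\ge c\|X\|^p|\xi|^p$$
for all $\xi\in\R^m$ and all complex $m\times m$ matrices or rows $X$. The same holds, uniformly for large $n$, for laws $\nu_n$ that are supported in a fixed ball and converge weakly to $\nu$.
\end{lemma}
\begin{IEEEproof}
For $\xi\ne0$, consider the span of its images under products of at most $l$ matrices from the support. This span increases strictly with $l$ until it is invariant, so it equals $\R^m$ for $l=m-1$. The left side is therefore positive on the compact set $\|X\|=|\xi|=1$. It is continuous there, and its versions for $\nu_n$ converge uniformly.
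\end{IEEEproof}

The second fact rests on a resolvent estimate of Carleman's type \cite{Gil}.

\begin{lemma}\label{lem.res}
Let all blocks of $M$ be $O(1/n)$, and let $d>0$. Uniformly over $z$ at distance at least $d$ from ${\rm spec}\,M\cup\{0\}$, all blocks of $(zI-M)^{-1}-z^{-1}I$ are $O(1/n)$. In particular, the resolvent is uniformly bounded in $\|\cdot\|_p$ for $p\ge1$.
\end{lemma}
\begin{IEEEproof}
The Frobenius norm of $M$ is bounded. In a Schur basis, write $M=M_0+N$ with $M_0$ diagonal and $N$ strictly upper triangular. With $R=(zI-M_0)^{-1}$, the resolvent is $\sum_l(RN)^lR$. Let $t_i$ be the norms of the rows of $RN$. Repeated use of the Cauchy-Schwarz inequality gives
$$\|(RN)^l\|^2\le\sum_{i_1<\cdots<i_l}t_{i_1}^2\cdots t_{i_l}^2\le(K/d)^{2l}/l!.$$
So the resolvent is bounded in $\|\cdot\|_2$. Now use
$$(zI-M)^{-1}-z^{-1}I=z^{-2}M+z^{-2}M(zI-M)^{-1}M$$
and the fact that the block rows and block columns of $M$ have norm $O(n^{-1/2})$.
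\end{IEEEproof}

\end{document}
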